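# Degree correlations and the spectral tails of scale-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an uncorrelated scale-free network, the fraction of adjacency eigenvalues with $\lambda^2>t$ is asymptotically twice the fraction of vertices of degree above $t$. We ask which correlations change the amplitude in this law. We consider infinite locally tree-like networks with arbitrary correlations and degree exponent $\gamma>2$. For $\gamma\ne3$, the law holds if and only if the probability that an edge leaving a vertex of degree above $t$ reaches another such vertex tends to zero. For $\gamma=3$, it always holds on logarithmic average. For $2<\gamma\le5$, we find the exact range of the averaged amplitude at given pair correlations. Its ends are given by the Markov network and by a union of biregular graphs. For every $\gamma>5$, there are pair correlations for which the Markov network is not extremal. The statistics of neighborhoods of some fixed radius determine the averaged amplitude of all these networks if and only if $\gamma$ is an integer. Pair correlations do so only for $\gamma=3$ and $4$.

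## I. INTRODUCTION

Communication, social and biological networks typically contain hubs, vertices whose degree is far above the mean. Their degree distributions are often modeled by a power law, $P(k)\sim k^{-\gamma}$, and the degrees of nearby vertices are usually correlated [1]. If the spectrum of the adjacency matrix is to serve as a probe of this structure, one has to know which correlations can be seen in it.

For uncorrelated, locally tree-like scale-free networks, Dorogovtsev, Goltsev, Mendes and Samukhin [2] obtained the tail $\rho(\lambda)\simeq2|\lambda|P(\lambda^2)$ of the eigenvalue density. In cumulative form, the fraction of eigenvalues with $\lambda^2>t$ is asymptotically twice the fraction of vertices of degree above $t$. We call this the *tail law*. In Sec. VI of Ref. [2] the same formula was obtained for networks with nearest-neighbor correlations, from an asymptotic solution of an effective medium equation.

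The correspondence $\lambda^2\simeq k$ has been proved for the largest eigenvalues of random graphs whose edge probabilities essentially factorize [3,4]. Recently it was extended, in such models with finite degree variance, to a number of eigenvalues smaller than the graph size only by a power of its logarithm [5]. Cavity equations for correlated ensembles have been derived and solved numerically [6]. General comparisons between spectral moments and row norms of random matrices [7] hold up to constant factors, and so do not resolve the prefactor of the tail. As far as we know, the dependence of this prefactor on correlations has not been studied.

In the present paper we study the ratio of the two sides of the tail law, whose limit we call the *amplitude*. We assume a local tree-like structure and $\gamma>2$, and allow correlations of any range. The tail exponent predicted in Ref. [2] is always correct, but the amplitude is not. For $\gamma\ne3$ we give a necessary and sufficient condition for the tail law (Sec. IV). We find the range of the logarithmically averaged amplitude at given pair correlations for $\gamma\le5$ (Sec. V), and show that this description fails for every $\gamma>5$ (Sec. VI). Finally, we show that correlations of finite range determine the averaged amplitude only when $\gamma$ is an integer (Sec. VII).

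Several of our tools are known. The bound on tree counts goes back to Sidorenko [8]. Our variational formula is a large-degree, dual form of the Bethe formula for matchings [9]. Coulson-type integrals and truncated-power test functions have been used to compare noninteger spectral moments of graphs [10,11]. The threshold $\gamma=5$ reflects a property of Loewner matrices found by Bhatia and Sano [12]. Measures of dependence between heavy-tailed degrees are discussed in Ref. [13].

## II. GENERAL APPROACH

By a *network* we mean a sequence of finite simple graphs with $N\to\infty$ vertices such that, for every $h$, the distribution of the ball of radius $h$ around a uniform vertex converges to a probability distribution on finite trees. No independence is assumed. Brackets denote vertex averages in the limit.

Let $P(k)$ be the degree distribution and $P_2(k,k')$ the joint distribution of the degrees at the ends of an edge. The latter is symmetric, has marginal $kP(k)/\langle k\rangle$, and defines a conditional distribution $P(k'|k)$. All our theorems concern *scale-free* networks, by which we mean that

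$$P_>(t)\equiv\sum_{k>t}P(k)\sim c\,t^{-p},\qquad p=\gamma-1>1,\quad c>0. \tag{1}$$

In the *Markov network* $\mathsf M$, the degrees in each new generation are drawn independently from $P(k'|k)$. This is the correlated ensemble of Ref. [2]. It and the other networks constructed below are obtained by pairing half-edges at random between prescribed classes and taking disjoint unions. More generally, every unimodular random tree is a limit of finite graphs [14].

The distribution of $u=\lambda^2$ has a limit $\nu$ as $N\to\infty$; see Ref. [15], or use the cutoff below. We define

$$R(t)=\frac{\nu(t,\infty)}{2P_>(t)},\qquad \bar R(T)=\frac1{\ln T}\int_1^TR(t)\,\frac{dt}t. \tag{2}$$

The amplitude is $A=\lim_{t\to\infty}R(t)$, when this limit exists, and the tail law is the statement $A=1$. Correlations between hubs are measured by

$$\chi(t)=\frac{\langle k\rangle\sum_{k,k'>t}P_2(k,k')}{\sum_{k>t}kP(k)}. \tag{3}$$

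The denominator is asymptotic to $cp\,t^{1-p}/(p-1)$. We also put $D_n(T)=\sum_{k\le T}k^nP(k)$. Then $D_n=O(T^{n-p})$ for $n>p$, and $D_p\sim cp\ln T$.

*Cutoff.* Delete every edge that touches a vertex of degree above $T$. Denote the original degree of a vertex by $k$ and the remaining degree by $d$. Then

$$\langle k-d\rangle\le2\sum_{k>T}kP(k)=O(T^{1-p}). \tag{4}$$

The spectral moments of the truncated graphs are bounded local counts, so their distributions of $\lambda^2$ have a limit $\nu^T$. A tree with degrees at most $T$ has norm at most $2\sqrt T$. Together with Cauchy interlacing, this gives

$$\operatorname{supp}\nu^T\subset[0,4T],\qquad 0\le\nu^{T'}(t,\infty)-\nu^T(t,\infty)\le2P_>(T) \tag{5}$$

for $t>0$ and $1\le T\le T'\le\infty$, where $\nu^\infty=\nu$.

We call any family of measures of bounded total mass that obeys Eq. (5) *admissible*, the member $T=\infty$ being defined as the limit. Comparison with the cutoff $t/4$ shows that $\nu^T(t,\infty)=O(t^{-p})$ uniformly in $T$. In particular, $R$ is bounded. Writing $M_q(\nu)=\int u^q\,d\nu$ and integrating by parts, we get

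$$M_q(\nu^T)=O(T^{q-p})\ \ (q>p),\qquad M_p(\nu^T)=p\int_1^Tt^{p-1}\nu^\infty(t,\infty)\,dt+O(1). \tag{6}$$

*Comparison by moments.* Two admissible families $\nu^T$ and $\hat\nu^T$ will be called *equivalent* if their moments $M_n$ differ by $o(T^{n-p})$ for every integer $n>p+1$. For such families and every smooth $\phi$ with compact support in $(0,\infty)$,

$$\Delta(t,T)\equiv t^p\int\phi(u/t)\,d(\nu^T-\hat\nu^T)\to0\quad\text{as }t\to\infty,\text{ uniformly in }T. \tag{7}$$

To see this, fix a large $K$. By Eq. (5), lowering $T$ to $\min(T,Kt)$ changes $\Delta$ by $O(K^{-p})$. So let $T\le Kt$. Fix an integer $n>p+1$ and choose a polynomial $q$ with $|\phi(x)-x^nq(x)|\le\eta x^n$ on $[0,4K]$. The polynomial contributes $o(1)$ to $\Delta$ by equivalence. The error contributes $O(\eta K^{n-p})$ by Eq. (6). Letting $\eta\to0$ and then $K\to\infty$ proves Eq. (7).

Take $\phi\ge0$ supported in $[1,2]$ and normalized by $\int_0^\infty\phi(u/t)t^{p-1}dt=u^p$. The moments $M_p$ of the two families then differ by $\int_0^{4T}\Delta\,dt/t=o(\ln T)$. Hence, for any family $\hat\nu^T$ equivalent to that of a network,

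$$\bar R(T)=\frac{M_p(\hat\nu^T)}{2cp\ln T}+o(1). \tag{8}$$

Moreover, if $\hat\nu^\infty(t,\infty)\sim2AP_>(t)$, then the network has amplitude $A$. Indeed, by Eq. (7) the measures $t^p\nu(t\,\cdot)$ and $t^p\hat\nu^\infty(t\,\cdot)$ have the same vague limit on $(0,\infty)$, and their mass beyond $K$ is $O(K^{-p})$.

## III. EFFECTIVE MEDIA

A *medium* is a finite set of classes with masses $\pi_i>0$ and symmetric weights $w_{ij}\ge0$. Put $S_{ij}=w_{ij}/\pi_i$ and $d_i=\sum_jS_{ij}$. The equations

$$g_i(z)=\frac1{z-\sum_jS_{ij}g_j(z)} \tag{9}$$

have a unique solution of the form $g_i=z\int(z^2-u)^{-1}d\nu_i(u)$, where the $\nu_i$ are probability measures on $[0,4\max d_j]$ [16]. We call $\sum_i\pi_i\nu_i$ the measure of the medium. It describes the limiting squared eigenvalues of a symmetric Gaussian matrix with blocks of sizes $\pi_iN$ and variances $w_{ij}/(\pi_i\pi_jN)$ [17]. Interlacing therefore applies to media as well.

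*Moments.* Expansion of Eq. (9) at large $z$ gives a sum over rooted plane trees $\tau$ with $n$ edges:

$$M_n=\sum_\tau H(\tau),\qquad H(\tau)=\sum_{(i_v)}\pi_{i_{\rm root}}\prod_{v\to v'}S_{i_vi_{v'}}=W\,\mathbb E\prod_{v\in\tau}d_{i_v}^{\,\deg v-1}. \tag{10}$$

Here $W=\sum_{ij}w_{ij}$, and the expectation refers to the stationary Markov chain on $\tau$ with transition probabilities $S_{ij}/d_i$. Each edge of $\tau$ has the distribution $w_{ij}/W$.

The last product has $n-1$ factors. If $\tau$ is not a star, two of them belong to adjacent vertices and can be written as their minimum times their maximum. Hölder's inequality gives

$$H(\tau)\le\sum_i\pi_id_i^n,\qquad H(\tau)^{n-1}\le\Big(2\sum_i\pi_id_i^n\Big)^{n-2}\sum_{ij}w_{ij}\min(d_i,d_j)^{n-1}, \tag{11}$$

the second bound being valid when $\tau$ is not a star.

*Media of a network.* A finite graph with adjacency matrix $(a_{vv'})$ is itself a medium, with $\pi_v=1/N$ and $w_{vv'}=a_{vv'}/N$. For the truncated graphs of a network, the measures of these media converge to an admissible family $\tilde\nu^T$.

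A second admissible family, $\nu^T_{\rm EM}$, belongs to the medium whose classes are the degrees $k\le T$, with $\pi_k=P(k)$ and $w_{kk'}=\langle k\rangle P_2(k,k')$. Its Eq. (9) is the effective medium equation of Ref. [2], with a cutoff and with $k-1$ replaced by $k$. For $n\ge2$, and without using Eq. (1), we have

$$\begin{aligned}|M_n(\nu^T)-M_n(\tilde\nu^T)|&\le K_nD_{n-1}(T)&&\text{for every network},\\ |M_n(\nu^T)-M_n(\nu^T_{\rm EM})|&\le K_nD_{n-1}(T)&&\text{for }\mathsf M,\end{aligned} \tag{12}$$

where $K_n$ depends only on $n$.

Indeed, closed walks of length $2n$ on a tree that use $n$ distinct edges correspond to the injective maps in Eq. (10). All other walks, and all noninjective maps, cover a subtree with fewer edges. By Eq. (11), their number per vertex is $O(D_{n-1})$. This proves the first line.

For $\mathsf M$, the mean number of injective maps of $\tau$ is

$$\langle k\rangle\,\mathbb E\prod_v(k_v-1)\cdots(k_v-\deg v+1)\,\mathbf 1_{k_v\le T},$$

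where $(k_v)$ is the stationary chain with transitions $P(k'|k)$. Replacing each factor $k_v-j$ by $k_v$ gives $H(\tau)$ for $\nu_{\rm EM}^T$. By Hölder's inequality the change is $O(D_{n-1})$, which proves the second line.

Thus, in a scale-free network, Eq. (8) holds with $\tilde\nu^T$. For $\mathsf M$ it also holds with $\nu^T_{\rm EM}$.

*Variational formula.* Let $\psi(m)=m-1-\ln m\ge0$. For the measure $\nu$ of a medium and $s>0$,

$$L(s)\equiv\int\ln(1+su)\,d\nu=\min_{m_i>0}\Big[2\sum_i\pi_i\psi(m_i)+s\sum_{ij}w_{ij}m_im_j\Big]. \tag{13}$$

The functional is strictly convex in the variables $\ln m_i$. Its stationarity equations are $1/m_i=1+s\sum_jS_{ij}m_j$. By Eq. (9) at $z=i/\sqrt s$, they are solved by $m_i=\int(1+su)^{-1}d\nu_i$. The derivative of the minimum with respect to $s$ is therefore

$$\sum_{ij} w_{ij}m_im_j=\frac1s\sum_i\pi_i(1-m_i)=L'(s).$$

Both sides of Eq. (13) vanish at $s=0$, so it follows.

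For noninteger $p$ we recover $M_p$ by the standard Mellin integral

$$M_p=\frac{p\sin\pi p}{\pi}\int_0^\infty\Big[L(s)+\sum_{1\le j<p}\frac{(-s)^j}{j}M_j\Big]\frac{ds}{s^{p+1}}. \tag{14}$$

*Networks of a medium.* Any medium with rational data and positive degrees produces a scale-free network with amplitude

$$A=\frac{M_p}{2\sum_i\pi_id_i^p}. \tag{15}$$

Rescale the medium so that $\sum\pi_i=1$ and the $S_{ij}$ are integers. This does not change the ratio. For an integer $b$, let $G_b$ be the network in which a fraction $\pi_i$ of the vertices has class $i$, each with exactly $bS_{ij}$ neighbors of class $j$. By Eq. (12), the distribution $\nu_{(b)}$ of $\lambda^2/b$ in $G_b$ tends to the measure $\nu$ of the medium. Its support is uniformly bounded.

Fix an integer $J>\max d_i$. Take the union of the $G_b$ with $b\equiv1\pmod J$, with vertex fractions $Cb^{-\gamma}$. Dominated convergence in $x=b/t$ gives

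$$t^p\sum_bCb^{-\gamma}\nu_{(b)}(t/b,\infty)\to\frac CJ\int_0^\infty x^{-\gamma}\nu(1/x,\infty)\,dx=\frac{C}{Jp}M_p .$$

In the same way, $t^pP_>(t)\to(C/Jp)\sum\pi_id_i^p$. This proves Eq. (15).

A degree $bd_i$ determines both $d_i$ and $b$, since it equals $d_i$ modulo $J$. The Markov network with the same $P_2$ is therefore the union of the Markov networks of the $G_b$. By the second line of Eq. (12), its amplitude is given by Eq. (15) for the medium in which classes of equal degree are merged.

## IV. VALIDITY OF THE TAIL LAW

*Sufficiency.* Suppose that $\chi(t)\to0$, and let $n>p+1$. Integration of Eq. (3) gives

$$\sum_{k,k'}P_2(k,k')\min(k,k',T)^{n-1}=o(T^{n-p}).$$

By Eq. (11), trees other than stars contribute $o(T^{n-p})$ to $M_n(\tilde\nu^T)$. There are two rooted plane stars, and each contributes $\langle d^n\rangle$. Furthermore,

$$0\le D_n(T)-\langle d^n\rangle\le n\langle k\rangle\sum_{k\le T<k'}k^{n-1}P_2(k,k')=o(T^{n-p}).$$

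So $\nu^T$ is equivalent to the admissible family $2\sum_{k\le T}P(k)\delta_k$, and $A=1$.

*An inequality for hubs.* Consider a finite truncated graph and fix $t\ge1$. Call a vertex a hub if $d>t$. Give the edges independent random signs, and let $X$ be the signed adjacency matrix. Let $Y$ be obtained from $X$ by deleting the edges that touch no hub.

The function $F(\lambda)=\lambda^2(\lambda^2-t)_+$ is convex, so $\operatorname{tr}F$ is convex on symmetric matrices. Averaging first over the signs of the deleted edges gives

$$\mathbb E\operatorname{tr}F(X)\ge\mathbb E\operatorname{tr}F(Y)\ge\mathbb E\operatorname{tr}(Y^4-tY^2)=\sum_{(v,v')}(d^Y_v+d^Y_{v'}-1-t).$$

The sum runs over ordered pairs adjacent in $Y$, and $d^Y$ is the degree in $Y$. Hubs keep their degree. If only $v$ is a hub, the summand is at least $d_v-t$. If both ends are hubs, it equals $(d_v-t)+(d_{v'}-t)+(t-1)$.

The signs do not affect the limiting spectrum, because a closed walk on a tree crosses each edge an even number of times. Letting $N\to\infty$, we obtain

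$$\int u(u-t)_+\,d\nu^T\ge2\langle d(d-t)_+\rangle+(t-1)E_T(t), \tag{16}$$

where $E_T(t)$ is the number of ordered pairs of adjacent hubs per vertex. Subtracting this from $\int u^2d\nu^T=\langle2d^2-d\rangle$ gives

$$\int u\min(u,t)\,d\nu^T\le2\langle d\min(d,t)\rangle-(t-1)E_T(t). \tag{17}$$

*The exponent.* Put $T=Kt$ in Eq. (16). By Eq. (5), the left side is at most $16T^2\nu(t,\infty)$. The right side is at least $2t[\langle(k-t)_+\rangle-\langle k-d\rangle]$. By Eqs. (1) and (4), this exceeds a positive multiple of $t^{2-p}$ if $K$ is large and fixed. Hence $\liminf R>0$.

*Necessity.* Suppose that $R\to A$. Let $T\to\infty$ in Eq. (16) if $p>2$, and in Eq. (17) if $p<2$. The left sides converge because $\nu^T(u,\infty)=O(u^{-p})$, and the terms on the right converge monotonically. At large $t$,

$$E_\infty(t)=[1+o(1)]\,\chi(t)\,\frac{cp\,t^{1-p}}{p-1}.$$

In either case the degree average is asymptotic to $cp\,t^{2-p}/[(p-1)|p-2|]$, and the spectral integral is asymptotic to $2A$ times this quantity. Therefore

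$$\limsup_{t\to\infty}\chi(t)\le\frac{2(A-1)}{\gamma-3}\qquad(\gamma\ne3). \tag{18}$$

For $p=2$, Eq. (4) gives $M_2(\nu^T)=2D_2(T)+O(1)$, so that $\bar R\to1$ by Eq. (8). We have proved our first result.

**Theorem 1.** *In every locally tree-like scale-free network, $0<\liminf R\le\limsup R<\infty$, and $\chi(t)\to0$ implies the tail law. If $\gamma\ne3$, the tail law holds if and only if $\chi(t)\to0$, and Eq. (18) holds whenever the amplitude exists. If $\gamma=3$, then $\bar R(T)\to1$ for arbitrary correlations.*

Thus, when the amplitude exists, a nonvanishing fraction of links between hubs raises it for $\gamma>3$ and lowers it for $\gamma<3$.

## V. NETWORKS WITH GIVEN PAIR CORRELATIONS

Let us fix $P$ and $P_2$. Besides $\mathsf M$, these distributions are realized by a union $\mathsf B$ of biregular graphs. In $\mathsf B$, a fraction $\langle k\rangle P_2(k,k')/k$ of the vertices has type $(k,k')$. Such a vertex has $k$ neighbors, all of type $(k',k)$.

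Take any network with the given distributions. Let $L$, $L_{\mathsf B}$ and $L_{\rm EM}$ be the functions (13) for its family $\tilde\nu^T$, for the corresponding family of $\mathsf B$, and for $\nu^T_{\rm EM}$. We claim that

$$L_{\mathsf B}(s)\le L(s)\le L_{\rm EM}(s)\qquad(s>0). \tag{19}$$

For the upper bound, restrict the minimum in Eq. (13) to $m_v$ that depend only on the original degree $k_v$, with $m_v=1$ if $k_v>T$. As $N\to\infty$, the restricted functional becomes that of $\nu_{\rm EM}^T$.

For the lower bound, use $\psi\ge0$ and $d_v\le k_v$. The functional is at least

$$\sum_{v,v'}w_{vv'}\Big[\frac{\psi(m_v)}{k_v}+\frac{\psi(m_{v'})}{k_{v'}}+s\,m_vm_{v'}\Big].$$

Minimizing each bracket separately gives a bound that depends only on $\langle k\rangle P_2$. In $\mathsf B$ this bound is attained. There each vertex has $d=k$ or $d=0$, and all edges at a vertex require the same value of $m$. (For $k=k'$, the two minimizing values coincide by uniqueness.) This proves Eq. (19).

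Next, Eq. (10) gives $M_j=\sum_{i,i'}w_{ii'}N_j(d_i,d_{i'})$ for $j\le3$, where

$$N_1=1,\qquad N_2=d+d',\qquad N_3=d^2+3dd'+d'^2 .$$

Replacing the truncated degrees by the original ones changes $M_j$ by $O(T^{j-1}\langle k-d\rangle)$. By Eq. (4), all three families satisfy

$$M_j=\langle k\rangle\sum_{k,k'\le T}P_2(k,k')N_j(k,k')+O(T^{j-p}),\qquad j=1,2,3. \tag{20}$$

Let $\delta L\ge0$ be one of the two differences in Eq. (19), and let $\delta M_q$ be the corresponding difference of moments. For $p=2$ and $3$, Eq. (20) gives $\delta M_p=O(1)$.

For noninteger $p<4$ we use Eq. (14). With $n=\lceil p\rceil$, its bracket is at most $s^nM_n$ in absolute value. By Eq. (6), the range $s<1/T$ contributes $O(1)$. In the range $s>1/T$, the terms with $\delta M_j$ contribute $O(1)$ by Eq. (20). Hence

$$\delta M_p=\frac{p\sin\pi p}\pi\int_{1/T}^\infty\delta L(s)\,\frac{ds}{s^{p+1}}+O(1).$$

For $p=4$, Taylor expansion at $s=1/T$ gives $0\le\delta L=-\tfrac14T^{-4}\delta M_4+O(T^{-4})$. So $\delta M_4$ is bounded above. Equation (8) now yields the following result.

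**Theorem 2.** *Let $2<\gamma\le5$. Every locally tree-like scale-free network with distributions $P$ and $P_2$ satisfies, as $T\to\infty$,*

$$\begin{aligned}\bar R_{\mathsf M}-o(1)\le\bar R&\le\bar R_{\mathsf B}+o(1)&&\text{if }2<\gamma\le3\text{ or }4\le\gamma\le5,\\ \bar R_{\mathsf B}-o(1)\le\bar R&\le\bar R_{\mathsf M}+o(1)&&\text{if }3\le\gamma\le4.\end{aligned} \tag{21}$$

*Disjoint unions of $\mathsf M$ and $\mathsf B$ attain every convex combination of the bounds. In particular, if $A_{\mathsf M}$ and $A_{\mathsf B}$ exist, the possible amplitudes form exactly the closed interval between them.*

The end $\bar R_{\mathsf M}$ is computed from the effective medium equation and Eq. (8). The other end is explicit. For the two types $(k,k')$ and $(k',k)$, put $y=gg'$. Equation (9) reads $zg=1+ky$ and $zg'=1+k'y$, so that $y=1/(z^2-k-k'-kk'y)$. This is the Stieltjes transform, in $z^2$, of a semicircle law with mean $k+k'$ and variance $kk'$. Since $zg_i-1=\int u(z^2-u)^{-1}d\nu_i$, we get

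$$\bar R_{\mathsf B}(T)=\frac{\langle k\rangle}{2cp\ln T}\sum_{k,k'\le T}P_2(k,k')\,\mathbb E\big(k+k'+\xi\sqrt{kk'}\big)^{\gamma-2}+o(1). \tag{22}$$

Here and below, $\xi$ has the semicircle distribution on $[-2,2]$.

## VI. THRESHOLD AT $\gamma=5$

We now show that the restriction in Theorem 2 is necessary. Consider three classes of hubs joined through vertices of much smaller degree. We vary the correlations between second neighbors and keep $P_2$ fixed.

Choose $0<a_1<a_2<a_3$ and numbers $\sigma_j$ with $|\sigma_j|\le1$ and $\sum_j\sigma_j=0$. The medium has classes $j=1,2,3$ of masses $1/a_j$, and classes $\pm$ of mass $1/(2\varepsilon)$ each. The only nonzero weights are $w_{j\pm}=(1\pm\sigma_j)/2$. The degrees are $d_j=a_j$ and $d_\pm=3\varepsilon$. Merging the classes $\pm$ gives a medium that does not depend on $\sigma$ and has the same measure as the medium with $\sigma=0$.

With $\omega=z^2$ and $f_j=g_j/z$, Eq. (9) becomes

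$$\frac1{f_j}=\omega-\frac{a_j}2\sum_\pm\frac{1\pm\sigma_j}{1-\varepsilon\sum_l(1\pm\sigma_l)f_l}. \tag{23}$$

Let $\omega$ be at distance at least $a_1/2$ from $[a_1,a_3]$. For small $\varepsilon$, Eq. (23) defines a contraction of the set $|f_j|\le4/a_1$. Its fixed point is analytic in $\omega$ and agrees with the true solution at large $\omega$. So the measures $\nu_j$ are supported within $a_1/2$ of $[a_1,a_3]$. Uniformly on a contour that surrounds this set in the right half-plane,

$$f_j=\frac1{\omega-a_j}+\frac{\varepsilon a_j}{(\omega-a_j)^2}\sum_l\frac{1+\sigma_j\sigma_l}{\omega-a_l}+O(\varepsilon^2).$$

By Eq. (9), the sum of $\pi_i(zg_i-1)$ over the three hub classes equals the sum over the classes $\pm$. Therefore $M_p=2\sum_ja_j^{-1}\oint\omega^pf_j\,d\omega/2\pi i$. Integrating by parts and taking residues, we find

$$M_p(\sigma)-M_p(0)=\varepsilon p\sum_{j,l}\sigma_j\sigma_l\,\Lambda_{\gamma-2}(a_j,a_l)+O(\varepsilon^2),\qquad \Lambda_\alpha(a,a')=\frac{a^\alpha-a'^\alpha}{a-a'}, \tag{24}$$

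with $\Lambda_\alpha(a,a)=\alpha a^{\alpha-1}$.

The sign properties of this Loewner form are known [12]. The one we need follows from the identity

$$\Lambda_\alpha(a,a')=a^{\alpha-1}+a'^{\alpha-1}+aa'\Lambda_{\alpha-2}(a,a').$$

The first two terms drop out of Eq. (24) because $\sum\sigma_j=0$. Let $\gamma>5$, $a_3=1$, $a_2=x$, and $a_1\to0$. The form becomes a quadratic form in the free variables $x\sigma_2$ and $\sigma_3$, with determinant

$$(\gamma-4)^2x^{\gamma-5}-\Big(\frac{1-x^{\gamma-4}}{1-x}\Big)^2 .$$

This is negative for small $x$, so the form takes both signs.

By continuity, we can choose rational $a_j>0$, two rational vectors $\sigma$, and a small rational $\varepsilon$ for which Eq. (24) has opposite signs. We apply the construction of Eq. (15) to both media, with a common rescaling and a common $J$. The resulting networks have the same $P$ and $P_2$.

**Theorem 3.** *For every $\gamma>5$ there are two locally tree-like scale-free networks with the same $P$ and $P_2$ whose amplitudes exist and lie strictly on opposite sides of the amplitude of their Markov network.*

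At $\gamma=5$ the form in Eq. (24) equals $(\sum_j\sigma_ja_j)^2$. It does not vanish identically, so $P_2$ fails to determine the amplitude there as well.

## VII. LONG-RANGE CORRELATIONS

One may hope to fix the amplitude by prescribing larger neighborhoods. For integer $\gamma$ this works. The moment $M_p(\nu^T)$ counts closed walks of length $2p$ that avoid vertices of degree above $T$. It is therefore determined by the distribution of balls of radius $p+1=\gamma$, and Eq. (8) applies.

Now let $\gamma$ be noninteger, and take any integer $h>p$. Consider two chains of classes, $U_0,\dots,U_h$ and $V_0,\dots,V_h$. All masses are $1$, and consecutive classes of a chain are joined by weight $1$. Add the diagonal weights $w_{U_hU_h}=1$ and $w_{V_hV_h}=2$. We complete the medium in two ways:

- in medium I, $w_{U_0U_0}=w_{V_0V_0}=1$;
- in medium II, $w_{U_0V_0}=w_{V_0U_0}=1$.

The two chains differ only at their far ends. A walk that uses one of the completing links needs at least $h$ further steps to reach such an end. So, for every $b$, the networks $G_b$ of the two media have the same distribution of balls of radius $h$. By Eq. (12), the moments $M_j$ of the media agree for $j\le h$. Equation (14) then gives

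$$M_p^{\rm I}-M_p^{\rm II}=\frac{p\sin\pi p}\pi\int_0^\infty[L^{\rm I}(s)-L^{\rm II}(s)]\,\frac{ds}{s^{p+1}}. \tag{25}$$

Inserting the minimizer $m$ of medium I into the functional (13) of medium II shows that

$$L^{\rm I}-L^{\rm II}\ge s\,(m_{U_0}-m_{V_0})^2.$$

If $m_{U_0}=m_{V_0}$, the stationarity equations give $m_{U_i}=m_{V_i}$ successively for all $i\le h$. This contradicts the equations at $U_h$ and $V_h$. Thus the integrand in Eq. (25) is strictly positive, and the amplitudes (15) differ. Together with Eq. (20) and Sec. VI, this proves our last result.

**Theorem 4.** *Consider locally tree-like scale-free networks with exponent $\gamma>2$. If $\gamma$ is an integer, the distribution of balls of radius $\gamma$ determines $\bar R(T)$ up to $o(1)$. Otherwise, for every $h$ there are two networks with the same distribution of balls of radius $h$ and different amplitudes. The distributions $P$ and $P_2$ determine $\bar R(T)$ up to $o(1)$ for all networks if and only if $\gamma=3$ or $4$.*

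## VIII. ANALYSIS OF SPECTRA

*An assortative model.* Let $P$ obey Eq. (1), and take the correlations used by Vázquez and Weigt [18],

$$P(k'|k)=r\,\delta_{kk'}+(1-r)\,\frac{k'P(k')}{\langle k\rangle},\qquad0\le r\le1. \tag{26}$$

Here $\chi(t)\to r$. We first calculate $A_{\mathsf M}$.

Along each edge of a tree $\tau$, the chain (26) either copies the degree or draws it afresh. If the degree is drawn afresh on an edge between two internal vertices, the Hölder argument of Eq. (11) bounds the contribution by $o(T^{n-p})$. Otherwise all $i(\tau)$ internal vertices have the same degree, and the leaves obey the cutoff with probability $1-o(1)$. Hence, for $n>p+1$,

$$M_n(\nu^T_{\rm EM})=D_n(T)\sum_\tau r^{\,i(\tau)-1}+o(T^{n-p}).$$

The same sum counts, to leading order in $k$, the closed walks per hub in a regular tree-like graph of degree about $rk$ with about $(1-r)k$ dead ends at each vertex. There an eigenvalue $x$ of the regular graph produces the two roots of $\lambda^2-x\lambda-(1-r)k=0$, and the other eigenvalues vanish. The rescaled spectrum of a regular tree tends to the semicircle law, so

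$$\sum_\tau r^{\,i(\tau)-1}=2\,\mathbb E\,\zeta^{2n},\qquad \zeta=\tfrac12\Big[\sqrt r\,\xi+\sqrt{r\xi^2+4(1-r)}\Big]\in[0,2].$$

Thus $\nu^T$ is equivalent to the sum, over $k\le T$, of the distributions of $k\zeta^2$ with weights $2P(k)$. The limiting tail of this family is $2\,\mathbb E P_>(t/\zeta^2)\sim2P_>(t)\,\mathbb E\zeta^{2p}$, which gives $A_{\mathsf M}$.

At $r=1$ the network is a union of regular graphs, and its amplitude is $C_p/2$. Here

$$C_p=\mathbb E|\xi|^{2p}=\frac{\Gamma(2p+1)}{\Gamma(p+1)\Gamma(p+2)}$$

interpolates the Catalan numbers. For general $r$, the network $\mathsf B$ is a mixture of this union, with weight $r$, and a network with $\chi\to0$. By Theorem 1,

$$A_{\mathsf M}=\mathbb E\,\zeta^{2\gamma-2},\qquad A_{\mathsf B}=1-r+\tfrac r2\,C_{\gamma-1}. \tag{27}$$

Both amplitudes equal $1$ at $\gamma=3$, although $\chi\to r$. So the exception in Theorem 1 is real. Both equal $1+3r/2$ at $\gamma=4$. At $\gamma=5$, the possible amplitudes fill the interval from $1+4r+2r^2$ to $1+6r$. At $\gamma=2.1$ and $r=1$, the amplitude is about $0.53$.

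For $r>0$ and $\gamma\ne3$, the Markov network (26) violates the tail formula in Sec. VI of Ref. [2]. The asymptotic solution used there sets the real part of a neighbor's Green function equal to $1/\lambda$. This fails when a finite fraction of the neighbors of a hub have degrees of order $\lambda^2$.

*The assortativity coefficient.* For any locally tree-like network with $\gamma=4$, Eqs. (8) and (20) give

$$\bar R(T)=1+\frac32\,\frac{\sum_{k,k'\le T}kk'P_2(k,k')}{\sum_{k,k'\le T}k^2P_2(k,k')}+o(1). \tag{28}$$

The denominator diverges, while the mean degree at the end of an edge is finite. The ratio is therefore, up to $o(1)$, Newman's assortativity coefficient [1] of the truncated pair distribution. At this exponent the spectral tail measures it directly.

## IX. CONCLUSIONS

We have studied how correlations enter the cumulative spectral tail of infinite, locally tree-like scale-free networks with $\gamma>2$. The exponent is universal. For $\gamma\ne3$, the amplitude keeps its uncorrelated value exactly when the fraction of hub edges that lead to other hubs vanishes.

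For $2<\gamma\le5$, the effective medium equation gives a sharp bound on the averaged amplitude of all networks with the same pair correlations. Biregular graphs give the opposite bound. The two bounds meet and exchange places at $\gamma=3$ and $4$. For noninteger $\gamma$, correlations at arbitrarily large distances can affect the amplitude.

For $\gamma>5$ we have shown that the Markov network need not be extremal, but we have not identified the ends of the range. Our results also do not cover the pointwise density of eigenvalues, or networks with a finite density of short loops.
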